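# Feasible and Solvable Shifts of Monotone Semidefinite Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shida and Shindoh base their trajectory theory on a lemma about shifts of a monotone semidefinite complementarity problem. The strictly feasible shifts form an open convex set, and the solvable and the feasible shifts lie between this set and its closure. We prove exact converses. For each block structure, we characterize the sets of strictly feasible shifts. We also characterize the sets of solvable shifts of the second variable, provided that one such shift is strictly feasible. For linear problems of unrestricted order, we determine all affine sections of the three sets. In particular, every semialgebraic set is the set of solvable members of an affine family of feasible monotone linear problems with blocks of order at most two. If all blocks have order at least two and the dimension $N$ of the matrix space is large, the greatest possible number of connected components of a solvable section of a linear problem is $2^{\Theta(N)}$.

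**Key words** Monotone Semidefinite Complementarity Problem, Solvability, Duality Gap, Semialgebraic Set

## 1 Introduction.

Let $\mathcal S=\mathcal S(n^1,\dots,n^l)$ be the space of block-diagonal real symmetric matrices with blocks of orders $n^1,\dots,n^l$, and let $N=\dim\mathcal S$. We write $X\bullet Y=\operatorname{Tr}X^\top Y$, with norm $\|\cdot\|$. The cones of positive semidefinite and positive definite matrices in $\mathcal S$ are $\mathcal S_+$ and $\mathcal S_{++}$.

A set $\mathcal F\subset\mathcal S\times\mathcal S$ is *monotone* if $(X-X')\bullet(Y-Y')\ge0$ for any two of its points. Given a maximal monotone set $\mathcal F$ and a *shift* $B=(B_X,B_Y)\in\mathcal S\times\mathcal S$, consider the semidefinite complementarity problem

$$\textbf{SDCP}\qquad\text{find }(X,Y)\in\mathcal F+B\ \text{ with }\ X\succeq O,\ Y\succeq O,\ X\bullet Y=0.\tag{1}$$

Let $\mathcal F^*(B)$ be its solution set. Let $\mathcal F_+(B)$ and $\mathcal F_{++}(B)$ consist of the positive semidefinite and the positive definite pairs in $\mathcal F+B$. The sets of *strictly feasible*, *solvable* and *feasible* shifts are

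$$\mathcal B_{++}=\{B:\mathcal F_{++}(B)\ne\emptyset\},\quad \mathcal B^*=\{B:\mathcal F^*(B)\ne\emptyset\},\quad \mathcal B_+=\{B:\mathcal F_+(B)\ne\emptyset\}.$$

We call (1) an SDLCP if $\mathcal F$ is affine, and an LCP if moreover all blocks have order one. We call $\mathcal F$ an *SDP pair* if $\mathcal F=(\mathcal L+A)\times(\mathcal L^\perp+C)$ for a linear subspace $\mathcal L$. Then (1) is the optimality system of a semidefinite program and its dual, $X\bullet Y$ is the duality gap, and a shift $(O,Q)$ changes only the primal objective.

Our starting point is the following result of Shida and Shindoh [17, Lemma 2.1]; see also [18]. The report [17] states it without proof, so we include one in the Appendix.

**Proposition 1.1.** *The set $\mathcal B_{++}$ is nonempty, open and convex, and $\mathcal B_{++}\subset\mathcal B^*\subset\mathcal B_+\subset\operatorname{cl}\mathcal B_{++}$.*

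The trajectories of [17] are obtained by moving the shift through $\mathcal B_{++}$. When the shift approaches a target linearly from a positive definite direction, with weights decreasing in proportion, the trajectory is bounded exactly if the target lies in $\mathcal B^*$ [17, Theorem 2.7]. Proposition 1.1 leaves open which convex sets $\mathcal B_{++}$ occur and which of their boundary points are solvable. The next example shows that the second question can have a very nonconvex answer.

**Example 1.2.** (Orthogonal Group) In $\mathcal S(2r,2r)$, let $\mathcal L+A$ be the affine space of the matrices

$$X=\operatorname{diag}\left\{\begin{pmatrix}I&P\\P^\top&W\end{pmatrix},\begin{pmatrix}O&W-I\\W-I&T\end{pmatrix}\right\},\qquad P\in\mathbb R^{r\times r},\ \ W,T\in\mathcal S(r).$$

Put $\mathcal F=(\mathcal L+A)\times\mathcal L^\perp$. For $U\in\mathbb R^{r\times r}$, use the shift $(O,Q(U))$ with

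$$Q(U)=\operatorname{diag}\left\{\begin{pmatrix}O&-U\\-U^\top&I\end{pmatrix},O\right\}.$$

We have $X\succeq O$ exactly when $W=I\succeq P^\top P$ and $T\succeq O$. A matrix $Y\succeq O$ is feasible exactly when $(Y-Q(U))\bullet X$ is independent of $P,W,T$. Independence of $T$ forces the lower right corner of the second block of $Y$ to vanish. The off-diagonal part of that block then vanishes too. The remaining conditions say that the first block is $\begin{pmatrix}V&-U\\-U^\top&I\end{pmatrix}$ with $V\succeq UU^\top$. Hence every $U$ gives a feasible problem, and on feasible pairs

$$X\bullet Y=\operatorname{Tr}(V-UU^\top)+\|P-U\|^2+\operatorname{Tr}(I-P^\top P).$$

The problem is solvable if and only if $U$ is orthogonal. For $r=1$, a whole line of shifts is feasible and exactly two of its points are solvable. ∎

We recall what is known. A feasible monotone LCP is solvable [4], so in that case $\mathcal B^*=\mathcal B_+$ is a polyhedron. Megiddo [8] gave a nonlinear problem that is feasible and unsolvable. Gowda and Seidman [5] showed that linear problems of this kind exist over every nonpolyhedral cone. Sivakumar [19] recently decided for which rank-one multiplicative maps feasibility implies solvability.

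For semidefinite programs, Ramana [15] developed an exact duality theory, and Pataki [14] characterized the systems for which strong duality fails for some objective. The parametric analyses [1, 12] work under interior point assumptions. In convex analysis, Rockafellar [16, Section 23] gave a subdifferential with a nonconvex domain. Moffat, Moursi and Wang [11] constructed many more and asked which nearly convex sets are such domains. We know of no earlier description of the sets that can occur in Proposition 1.1.

**Definition 1.3.** Let $m\ge1$ and let $\beta:\mathbb R^m\to\mathcal S\times\mathcal S$ be affine. The *section* of $\mathcal F$ along $\beta$ is the triple

$$(E_{++},E^*,E_+)=\big(\beta^{-1}(\mathcal B_{++}),\ \beta^{-1}(\mathcal B^*),\ \beta^{-1}(\mathcal B_+)\big).\qquad∎$$

A *spectrahedral shadow* is a projection of the solution set of a linear matrix inequality (LMI). An $F_\sigma$ *set* is a countable union of closed sets, or equivalently of compact sets. Our results are these:

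- A characterization of $\mathcal B_{++}$ for each fixed $\mathcal S$ (Theorem 2.1).
- A characterization of the three sets for shifts $(O,Q)$ in each fixed $\mathcal S$, assuming that one such shift is strictly feasible (Theorem 3.1).
- Characterizations of all sections of SDCPs and of SDLCPs, and of the projected solution maps of SDLCPs, with $\mathcal S$ free to vary (Corollary 3.2 and Theorems 4.1–4.3).
- Bounds of matching exponential order on the number of components of $E^*$ for SDLCPs without blocks of order one (Theorem 5.1).

We do not characterize the full sets $\mathcal B^*$ and $\mathcal B_+$ for a fixed $\mathcal S$. Table 1 summarizes the results on sections without a strictly feasible member.

| Class | Feasible set $E_+$ | Solvable set $E^*$ |
|---|---|---|
| LCP (classical) | a polyhedron | equal to $E_+$ |
| SDLCP | any spectrahedral shadow | any semialgebraic subset of $E_+$ |
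| SDCP | any $F_\sigma$ set | any $F_\sigma$ subset of $E_+$ |

Table 1: Sections with $E_{++}=\emptyset$

We use Minty's theorem [10]: a monotone set $\mathcal F$ is maximal if and only if $(X,Y)\mapsto X+Y$ maps it onto $\mathcal S$. In particular, a monotone affine subspace is maximal if and only if its dimension is $N$. Maximal monotone sets are closed.

We also use a consequence of Proposition 1.1. A segment from a point of $\mathcal B_{++}$ to a point of $\mathcal B_+$ lies in $\mathcal B_{++}$, except possibly for its endpoint. Therefore

$$E_{++}\ne\emptyset\quad\Longrightarrow\quad E_+\subset\operatorname{cl}E_{++}.\tag{2}$$

## 2 Strictly Feasible Shifts.

The set $\mathcal B_{++}$ is open, convex and stable under addition of $\mathcal S_+\times\mathcal S_+$. There is exactly one further restriction.

**Theorem 2.1.** *For a nonempty open convex set $\mathcal U\subset\mathcal S\times\mathcal S$, the following are equivalent.*

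(a) *$\mathcal U=\mathcal B_{++}$ for some maximal monotone $\mathcal F\subset\mathcal S\times\mathcal S$.*

(b) *If $U\bullet B_X+V\bullet B_Y$ is bounded below on $\mathcal U$, where $U,V\in\mathcal S$, then $U\succeq O$, $V\succeq O$ and $U\bullet V=0$.*

(c) *There are orthogonal projections $\Pi_1,\Pi_2\in\mathcal S$ with $\Pi_1\Pi_2=O$ such that*
$$\mathcal U=\{B:(\Pi_1B_X\Pi_1,\ \Pi_2B_Y\Pi_2)\in D\}.$$
*Here $\mathcal S_i=\Pi_i\mathcal S\Pi_i$, and $D$ is an open convex subset of $\mathcal S_1\times\mathcal S_2$ that is stable under addition of the positive semidefinite pairs in that space.*

Thus $\mathcal B_{++}$ is always invariant under translation by a subspace of dimension at least $N$. For instance, it never equals $\mathcal S_{++}\times\mathcal S_{++}$. For the LCP, (a)⇒(b) is the classical observation that certificates of infeasibility are complementary; see [4].

*Proof:* **(a)⇒(b).** We have $\mathcal B_{++}=(\mathcal S_{++}\times\mathcal S_{++})-\mathcal F$. So $U,V\succeq O$, and $U\bullet X+V\bullet Y$ is bounded above on $\mathcal F$. Fix a point of $\mathcal F$ and let $s>0$. By Minty's theorem, another point of $\mathcal F$ differs from it by a pair $(\Delta X,\Delta Y)$ with $\Delta X+\Delta Y=s(U+V)$. Monotonicity gives $\|\Delta X-\Delta Y\|\le s\|U+V\|$. Hence

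$$\begin{aligned}2(U\bullet\Delta X+V\bullet\Delta Y)&=(U+V)\bullet(\Delta X+\Delta Y)+(U-V)\bullet(\Delta X-\Delta Y)\\&\ge s\|U+V\|\,\big(\|U+V\|-\|U-V\|\big).\end{aligned}$$

If $U\bullet V>0$, this tends to $+\infty$ with $s$. Thus $U\bullet V=0$.

**(c)⇒(b).** Write $\pi(B)=(\Pi_1B_X\Pi_1,\Pi_2B_Y\Pi_2)$. A functional bounded below on $\mathcal U$ vanishes on $\ker\pi$, so $(U,V)\in\mathcal S_1\times\mathcal S_2$ and $U\bullet V=0$. The stability of $D$ gives $U,V\succeq O$.

**(b)⇒(c).** The pairs $(U,V)$ whose functionals are bounded below on $\mathcal U$ form a convex cone $\mathcal N$. Take $(\hat U,\hat V)$ in its relative interior, and let $\Pi_1,\Pi_2$ project onto the ranges of $\hat U,\hat V$. These ranges are orthogonal by (b).

For $(U,V)\in\mathcal N$ and small $\epsilon>0$, the pair $(\hat U,\hat V)-\epsilon(U,V)$ lies in $\mathcal N$ and is therefore positive semidefinite. Hence $\mathcal N\subset\mathcal S_1\times\mathcal S_2$. Since $\mathcal U$ is the intersection of the open half-spaces containing it, (c) holds with $D=\pi(\mathcal U)$.

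**(b)⇒(a).** Keep these $\Pi_1,\Pi_2,D$. Let $\mathcal S_0$ be the orthogonal complement of $\mathcal S_1+\mathcal S_2$ in $\mathcal S$, and write $X=X_0+X_1+X_2$ accordingly. With $N_{\operatorname{cl}D}$ denoting the normal cone, put

$$\mathcal G=\{(X,Y):\ X_0=Y_0,\ \ (X_1,Y_2)\in\operatorname{cl}D,\ \ (Y_1,X_2)\in N_{\operatorname{cl}D}(X_1,Y_2)\}.$$

This set is monotone. Projection onto $\operatorname{cl}D$ shows that $X+Y$ takes every value on it. So $\mathcal F=-\mathcal G$ is maximal monotone, and $\mathcal B_{++}=\mathcal G+(\mathcal S_{++}\times\mathcal S_{++})\subset\pi^{-1}(D)$.

Conversely, let $b=\pi(B)\in D$. Determinants and inverses below are taken on the ranges of $\Pi_1$ and $\Pi_2$. The pair $(\hat U,\hat V)$ is positive definite there, and its functional is bounded below on $\operatorname{cl}D$. Hence $\{p\in\operatorname{cl}D:p\preceq b\}$ is compact. Let $p=(p_1,p_2)$ maximize $\det(b-p)$ on this set. The maximum is positive because $D$ is open, and optimality gives $-(b-p)^{-1}\in N_{\operatorname{cl}D}(p)$.

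For $t>0$, the equations

$$(X_1,Y_2)=p,\qquad(Y_1,X_2)=-t(b-p)^{-1},\qquad X_0=Y_0=-t(I-\Pi_1-\Pi_2)$$

therefore define a point of $\mathcal G$. We have $B_X-X=(B_X-p_1)+tH$, where $H\succeq O$ and $\ker H$ is the range of $\Pi_1$. The form $B_X-p_1$ is positive definite on $\ker H$. Hence $B_X-X\succ O$ for large $t$. Likewise $B_Y-Y\succ O$ for large $t$, so $B\in\mathcal B_{++}$. ∎

## 3 Solvable Shifts of Nonlinear Problems.

In this section we shift only the second variable. Let $\mathcal Q_{++},\mathcal Q^*,\mathcal Q_+$ be the sets of $Q\in\mathcal S$ for which $(O,Q)$ lies in $\mathcal B_{++},\mathcal B^*,\mathcal B_+$, respectively.

**Theorem 3.1.** *Let $D,W,W_+\subset\mathcal S$ with $D\ne\emptyset$. There is a maximal monotone $\mathcal F\subset\mathcal S\times\mathcal S$ with $(\mathcal Q_{++},\mathcal Q^*,\mathcal Q_+)=(D,W,W_+)$ if and only if*

(i) *$D$ is open and convex, and $D+\mathcal S_+\subset D$;*

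(ii) *$W$ is an $F_\sigma$ set with $D\subset W\subset\operatorname{cl}D$;*

(iii) *$W_+=W+\mathcal S_+$.*

*In that case $\mathcal F$ can be the graph of the subdifferential of a closed proper convex function.*

**Corollary 3.2.** *Sets $E_{++}\subset E^*\subset E_+\subset\mathbb R^m$ form a section of some monotone SDCP if and only if $E_{++}$ is open and convex, $E^*$ and $E_+$ are $F_\sigma$ sets, and (2) holds. It suffices to use $m+2$ blocks of order one.*

The proofs rest on a convex function whose points of subdifferentiability are prescribed. For a nonempty open convex proper subset $D$ of a Euclidean space, define the signed distance

$$\delta(P)=\inf\Big\{\langle a,P\rangle-\inf_D\langle a,\cdot\rangle:\ \|a\|=1,\ \inf_D\langle a,\cdot\rangle>-\infty\Big\}.$$

It is finite, concave and 1-Lipschitz. It is positive exactly on $D$ and zero on the boundary $\partial D$.

**Lemma 3.3.** *Let $D$ be as above. Let $C_1\subset C_2\subset\cdots$ be nonempty compact sets whose union $W$ satisfies $D\subset W\subset\operatorname{cl}D$. Let $h$ be a differentiable strictly convex function on the whole space, and put*

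$$h_k(P)=\max_{R\in C_k}\{h(R)+\langle\nabla h(R),P-R\rangle\}.$$

*Define $g=\sup_k(h_k-k\delta)$ on $\operatorname{cl}D$ and $g=+\infty$ elsewhere. Then $g$ is closed, proper and convex, and $\partial g(P)\neq\emptyset$ if and only if $P\in W$.*

*Proof:* The function $g$ is closed and convex by construction. We have $h_k\le h_{k+1}\le h$. So $g$ is finite on $\operatorname{cl}D$ and subdifferentiable on $D$. Since $W$ is dense in $\operatorname{cl}D$ and $\nabla h$ is continuous, $g=\sup_kh_k=h$ on $\partial D$.

If $P\in C_k\cap\partial D$, then $h_k-k\delta$ is a finite convex minorant of $g$ that agrees with $g$ at $P$. Hence $\partial g(P)\ne\emptyset$.

Now let $P\in\partial D\setminus W$. Choose $e$ with $P+e\in D$, and put $c=\delta(P+e)>0$. Concavity gives $\delta(P+te)\ge ct$ for $0\le t\le1$. Splitting the supremum at the index $k$, we get

$$g(P+te)\le\max\{h_k(P+te),\ h(P+te)-kct\}.$$

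Strict convexity and compactness give $h_k(P)<h(P)$. So the second term is the larger one for small $t$, and $g'(P;e)\le\langle\nabla h(P),e\rangle-kc$. This holds for every $k$. Thus $g'(P;e)=-\infty$ and $\partial g(P)=\emptyset$. ∎

*Proof of Theorem 3.1:* **Necessity.** Property (i) and the inclusions in (ii) follow from the definitions, Proposition 1.1 and (2). The set $\mathcal Q^*$ is a projection of the closed set $\{(X,Y,Q):(X,Y)\in\mathcal F^*(O,Q)\}$, so it is $F_\sigma$. If $(X,Y)\in\mathcal F_+(O,Q)$, then $(X,O)\in\mathcal F^*(O,Q-Y)$. Hence $\mathcal Q_+\subset\mathcal Q^*+\mathcal S_+$, and the reverse inclusion is clear.

**Sufficiency.** If $D=\mathcal S$, take $\mathcal F=\{(X,X):X\in\mathcal S\}$. Otherwise apply Lemma 3.3 with $h(P)=\operatorname{Tr}e^{-P}$, for which $\nabla h(P)=-e^{-P}\prec O$. In the order $\succeq$, each $h_k$ is nonincreasing, and $\delta$ is nondecreasing by (i). Therefore $g$ is nonincreasing, and all its subgradients are negative semidefinite.

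Let $\mathcal F$ be the graph of the subdifferential of $X\mapsto g^*(-X)$, where $g^*$ is the conjugate of $g$. It is maximal monotone [16], and

$$(X,Y)\in\mathcal F+(O,Q)\iff-X\in\partial g(Q-Y).\tag{3}$$

If $Q\in W$, any $-X\in\partial g(Q)$ gives a solution $(X,O)$. Conversely, let $(X,Y)$ be a solution. The affine minorant of $g$ at $Q-Y$ with slope $-X$ takes the value $g(Q-Y)-X\bullet Y=g(Q-Y)\ge g(Q)$ at $Q$. So it supports $g$ at $Q$ too, and $Q\in W$. This proves $\mathcal Q^*=W$.

By (3), $\mathcal Q_{++}\subset\operatorname{cl}D+\mathcal S_{++}\subset D$. Given $Q\in D$, choose $\epsilon>0$ with $P=Q-\epsilon I\in D$. Since $\delta(P)>0$, the supremum defining $g(P)$ is attained at some $k$ and some $R\in C_k$. Let $\Xi\succeq O$ be a supergradient of $\delta$ at $P$. Then $X=e^{-R}+k\Xi\succ O$ satisfies $-X\in\partial g(P)$, so $(X,\epsilon I)$ is strictly feasible. Hence $\mathcal Q_{++}=D$. Finally, $\mathcal Q_+=W_+$ by the necessity of (iii). ∎

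*Proof of Corollary 3.2:* Necessity follows as above. For sufficiency, the case $E_{++}=\mathbb R^m$ is trivial, so we exclude it. Let $\gamma$ be the signed distance of $E_{++}$ if this set is nonempty, and let $\gamma=0$ otherwise. Then $\{\gamma>0\}=E_{++}$, and $\gamma\ge0$ on $E_+$.

Identify $\mathbb R^m$ isometrically with the hyperplane of $\mathbb R^{m+1}$ on which the coordinates sum to zero. Write the points of $\mathbb R^{m+2}$ as $(u+s\mathbf 1,r)$, where $u$ is in that hyperplane and $\mathbf 1$ is the vector of ones. Put

$$D=\{(m+2)s+\gamma(u)>0\},\qquad W=D\cup(E^*\times\{0\})\cup(E_+\times\{-1\}).$$

Raising one of the first $m+1$ coordinates by $t$ raises $s$ by $t/(m+1)$ and moves $u$ by at most $t$. So (i) and (ii) of Theorem 3.1 hold. Distinct points of the hyperplane are incomparable in the coordinatewise order. Hence the preimages of $D$, $W$ and $W+\mathbb R^{m+2}_+$ under $u\mapsto(u,0)$ are $E_{++}$, $E^*$ and $E_+$. ∎

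## 4 Solvable Shifts of Linear Problems.

When $\mathcal F$ is affine, $\mathcal B_+$ is convex and $\mathcal B^*$ is semialgebraic. We show that sections of $\mathcal B^*$ need have no other regularity on the boundary.

**Theorem 4.1.** *Sets $E_{++}\subset E^*\subset E_+\subset\mathbb R^m$ form a section of some monotone SDLCP if and only if*

(i) *$E_+$ is a spectrahedral shadow;*

(ii) *$E^*$ is semialgebraic;*

(iii) *$E_{++}$ is empty or equals the interior of $E_+$.*

*In that case $\mathcal F$ can be an SDP pair.*

**Theorem 4.2.** *For every semialgebraic set $E\subset\mathbb R^m$ there are an SDP pair with blocks of order at most two and an affine map $\beta(u)=(O,Q(u))$ with section $(\emptyset,E,\mathbb R^m)$. If $E$ is closed, they can be chosen so that the primal and dual optima are attained for every $u$. The duality gap is then positive exactly for $u\notin E$.*

Order two cannot be lowered, since $E^*=E_+$ for an LCP. Closedness is necessary in the second assertion, because both optimal values are finite concave functions of $u$ and hence continuous.

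The solution sets themselves can also be prescribed.

**Theorem 4.3.** *For a family $(Z_u)_{u\in\mathbb R^m}$ of subsets of $\mathbb R^k$, the following are equivalent.*

(a) *There are a monotone SDLCP, an affine map $\beta$ and a linear map $\rho$ such that $\rho(\mathcal F^*(\beta(u)))=Z_u$ for all $u$.*

(b) *$Z_u$ is the image, under a fixed linear map, of the solution set of an LMI of fixed size whose coefficients are semialgebraic functions of $u$, not necessarily continuous.*

*In (a) one can take an SDP pair for which every $\beta(u)$ is feasible.*

**Remark 4.4.** Suppose every $\beta(u)$ is feasible. Then for each $u$ the trajectory of [17],

$$\{(X,Y)\in\mathcal F_{++}(\beta(u)+t(I,I)):XY=tI\},\qquad0<t\le1,$$

exists. By [17, Theorems 2.2 and 2.7], it is bounded exactly for $u\in E^*$, and its accumulation points as $t\to0$ are solutions. Now let $\varphi:E\to\mathbb R^k$ be any semialgebraic map. Apply Theorem 4.3 with $Z_u=\{\varphi(u)\}$ on $E$ and $Z_u=\emptyset$ elsewhere. The resulting trajectory is bounded exactly for $u\in E$, and there its image under $\rho$ converges to $\varphi(u)$. ∎

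We need two lemmas. They use familiar devices: blocks with a zero diagonal entry, as in the standard examples of duality gaps [14, 15], and range conditions, as in representations of nonclosed convex sets [13]. The linear functionals in the later proofs come from Lasserre's moment method [7].

By a *system* we mean finitely many affine equations and LMIs in variables $(x,w,y)$, with $x,w\in\mathbb R^m$, that include

$$M_i:=\begin{pmatrix}1&x_i\\x_i&w_i\end{pmatrix}\succeq O\qquad(i=1,\dots,m).$$

Let $R$ be its solution set. A *contact point over $u$* is a point of $R$ with $x_i=u_i$ and $w_i=u_i^2$ for all $i$. Let $R_u$ be the set of the $y$-parts of these points.

**Lemma 4.5.** *For every system with $R\ne\emptyset$ there are an SDP pair, an affine map $\beta(u)=(O,Q(u))$ and a linear map $\rho$ such that, for every $u$:*

(i) *$\beta(u)$ is feasible but not strictly feasible;*

(ii) *$\rho(\mathcal F^*(\beta(u)))=R_u$;*

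(iii) *the dual optimum is attained, and the primal problem amounts to minimizing $\sum_i(w_i-2u_ix_i)$ over $R$.*

*Each block has order at most two or the order of one of the given LMIs.*

*Proof:* Write each $y_j$ as a difference of two nonnegative variables. Introduce a slack matrix for each LMI other than the $M_i$, and collect all these variables in a block-diagonal matrix $Z$. The system becomes $M_i\succeq O$, $Z\succeq O$ and $\ell_j(x,w,Z)=0$ for $j=1,\dots,s$, with affine $\ell_j$. We may assume $s\ge1$.

Let $\mathcal L+A$ be the affine space of the matrices

$$X=\operatorname{diag}\{M_1,\dots,M_m,Z,K_1,\dots,K_s\},\qquad K_j=\begin{pmatrix}0&\ell_j\\\ell_j&t_j\end{pmatrix},$$

where $x,w,Z,t$ are unrestricted. No such $X$ is positive definite. It is positive semidefinite exactly when the system holds and $t\ge0$. Put $\mathcal F=(\mathcal L+A)\times\mathcal L^\perp$. Let $Q(u)$ have the block $\begin{pmatrix}0&-u_i\\-u_i&1\end{pmatrix}$ opposite $M_i$ and zero blocks elsewhere.

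A matrix $Y\succeq O$ is dual feasible exactly when $(Y-Q(u))\bullet X$ is independent of $x,w,Z,t$. Independence of $t_j$ makes the $(2,2)$ entry of the block opposite $K_j$ zero. Its off-diagonal entry is then zero too, so this block contributes nothing to $X\bullet Y$. The other conditions say that the block opposite $Z$ is zero and that the block opposite $M_i$ is $\begin{pmatrix}v_i&-u_i\\-u_i&1\end{pmatrix}$ with arbitrary $v_i\ge u_i^2$. On feasible pairs, therefore,

$$X\bullet Y=\sum_i\big[(v_i-u_i^2)+(x_i-u_i)^2+(w_i-x_i^2)\big].$$

All terms are nonnegative, and the dual optimum is attained at $v_i=u_i^2$. The assertions follow, with $\rho$ reading off $y$ from $Z$. ∎

At contact points, LMIs can perform multiplication.

**Lemma 4.6.** *Let $M=\begin{pmatrix}1&a\\a&b\end{pmatrix}$ with $b=a^2$.*

(i) *There is an $r$ with $-M\preceq\begin{pmatrix}\lambda&p\\p&r\end{pmatrix}\preceq M$ if and only if $|\lambda|\le1$ and $p=a\lambda$.*

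(ii) *There is an $r$ with $\begin{pmatrix}1&a&\lambda\\a&b&p\\\lambda&p&r\end{pmatrix}\succeq O$ if and only if $p=a\lambda$.*

*Proof:* (i) Call the middle matrix $H$. If $M\pm H\succeq O$, both matrices annihilate the null vector $(-a,1)^\top$ of their sum. Hence $H=\lambda M$, which gives the two conditions. Conversely, take $H=\lambda M$.

(ii) The quadratic form vanishes at $(-a,1,0)^\top$. So a positive semidefinite matrix of this shape annihilates that vector, and $p=a\lambda$. Conversely, take $r=\lambda^2$. ∎

*Proof of Theorem 4.2:* Write $E$ as a finite union

$$E=\bigcup_j\{u:\ g_j(u)>0,\ f_{jk}(u)\ge0\text{ for all }k\}$$

with polynomials $g_j,f_{jk}$. One strict inequality in each piece suffices, because several can be replaced by their weak forms and the positivity of their product. A closed semialgebraic set is a finite union of sets defined by weak inequalities alone [2, Theorem 2.7.2]. So for closed $E$ we take $g_j=1$.

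Let all degrees be at most $2d$, where $d\ge1$, and put $\sigma(\xi)=\sum_{|\alpha|\le d}\xi^{2\alpha}$. Then $|\xi^\alpha|\le\sigma(\xi)$ whenever $|\alpha|\le2d$.

The variables of our system include numbers $\kappa,\tau$ and linear functionals $L_j$ on the polynomials of degree at most $2d$. For all $i$, $j$ and $|\alpha|<2d$, impose the two LMIs of Lemma 4.6 (i) with

$$M=M_i,\qquad\lambda=L_j(\xi^\alpha),\qquad p=L_j(\xi_i\xi^\alpha)\tag{4}$$

and a new variable $r$. Impose also

$$L_j(1)\ge0,\quad L_j(f_{jk})\ge0,\quad\kappa\ge0,\quad M_1\succeq\kappa I,\quad\kappa+\sum_jL_j(\sigma)=1,\tag{5}$$

$$\begin{pmatrix}\kappa+\sum_jL_j(g_j)&1\\1&\tau\end{pmatrix}\succeq O.\tag{6}$$

For closed $E$, omit (6) and $\tau$. The set $R$ is nonempty: take $M_i=I$, $\kappa=\tau=1$ and all other variables zero.

Consider a contact point over $u$. Since $M_1$ is singular, $\kappa=0$. By (4), $L_j(f)=\lambda_jf(u)$ for all $f$, where $\lambda_j=L_j(1)\ge0$. By (6), or by (5) in the closed case, $\lambda_jg_j(u)>0$ for some $j$. Then (5) puts $u$ in the $j$-th piece.

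Conversely, let $u$ lie in the $j$-th piece. Taking $\lambda_j=1/\sigma(u)$ and the other functionals zero gives a contact point. Thus $R_u\ne\emptyset$ exactly for $u\in E$, and Lemma 4.5 gives the first assertion.

Let $E$ be closed. Since $w_i\ge x_i^2$, an upper bound on $\sum_i(w_i-2u_ix_i)$ bounds $x$ and $w$. Then (4) and (5) bound all other variables. The sublevel sets in $R$ are therefore compact, and the primal optimum is attained. ∎

*Proof of Theorem 4.1:* **Necessity.** The set $\mathcal B_+=(\mathcal S_+\times\mathcal S_+)-\mathcal F$ is a spectrahedral shadow, and so is its affine preimage. Property (ii) follows from the Tarski–Seidenberg theorem. Property (iii) follows from (2), since $E_{++}$ is open and convex.

**Sufficiency.** If $E_{++}=\mathbb R^m$, take $\mathcal F=\{1\}\times\mathbb R$ and $\beta=0$. Assume from now on that $E_{++}\ne\mathbb R^m$.

We first choose an affine map $A(u,y)=A_0(u)+\mathcal Ay$ into some $\mathcal S(p)$ such that

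$$E_+=\{u:A(u,y)\succeq O\text{ for some }y\},\qquad E_{++}=\{u:A(u,y)\succ O\text{ for some }y\}.\tag{7}$$

Start from any LMI representation of $E_+$. If $E_{++}=\emptyset$, append a zero diagonal entry. Otherwise, restrict $(u,y)$ to the affine hull of the solution set of the LMI. This hull projects onto $\mathbb R^m$, so $u$ remains free after an affine change of $y$. Next compress $A$ to its range at a relative interior point of the solution set. The new LMI is strictly feasible and represents the same set. The last set in (7) is then open, convex and dense in $E_+$, so it equals the interior of $E_+$.

For each $u\notin E_{++}$, separating $\{A(u,y)\}_y$ from the positive definite cone gives a matrix $H_u$ with

$$H_u\succeq O,\qquad\operatorname{Tr}H_u=1,\qquad\mathcal A^*H_u=0,\qquad A_0(u)\bullet H_u\le0.\tag{8}$$

Let $\mathcal F'$ and $Q(u)$ be given by Theorem 4.2 for $E=E^*$, with matrices of total order $n'$. We couple the two problems through a scalar $\eta$, in the manner of the self-dual embedding of Ye, Todd and Mizuno [20]. Let $\mathcal F$ consist of the pairs

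$$X=\operatorname{diag}\{X'+\eta I,\ \mathcal Ay-\eta I,\ \eta\},\qquad Y=\operatorname{diag}\{Y'+\eta I,\ H+\eta I,\ \zeta\},$$

where $(X',Y')\in\mathcal F'$, $\mathcal A^*H=0$, $y$ and $\eta$ are arbitrary, and

$$\zeta=\operatorname{Tr}H-\operatorname{Tr}\mathcal Ay-\operatorname{Tr}X'-\operatorname{Tr}Y'+(p-n')\eta.$$

On the direction space of $\mathcal F$ we have $X'\bullet Y'=0$ and $\mathcal Ay\bullet H=0$. The term $\eta\zeta$ cancels all remaining terms, so $X\bullet Y=0$ there. The dimension of $\mathcal F$ is $\dim\mathcal F'+\dim\mathcal S(p)+1$. Hence $\mathcal F$ is maximal monotone. Put

$$\beta(u)=\big(\operatorname{diag}\{O,A_0(u),0\},\ \operatorname{diag}\{Q(u),O,0\}\big).$$

Feasibility of $\beta(u)$ requires $A(u,y)\succeq\eta I\succeq O$. There are three cases.

*Case $u\notin E_+$.* The shift is infeasible by (7).

*Case $u\in E_{++}$.* Choose $y$ and $\eta>0$ with $A(u,y)\succ\eta I$. Choose $(X',Y')\in\mathcal F'$ with $X'\succeq O$ and $Y'+Q(u)\succeq O$. Let $H=sH_{u_0}$ for some $u_0\notin E_{++}$, with $s>0$ so large that $\zeta>0$. The resulting pair is strictly feasible, and the shift is solvable by Proposition 1.1.

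*Case $u\in E_+\setminus E_{++}$.* Every feasible pair has $\eta=0$, so none is strictly feasible. Its first part $(X',Y'+Q(u))$ is feasible for the problem from Theorem 4.2, and its inner product is at least $X'\bullet(Y'+Q(u))$. Conversely, take any such first part, any $y$ with $A(u,y)\succeq O$, and $H=sH_u$ with $s$ large. This gives a feasible pair. By (8), $A(u,y)\bullet H=0$, so its inner product equals $X'\bullet(Y'+Q(u))$. Hence the shift is feasible, and it is solvable exactly for $u\in E^*$.

The section is thus $(E_{++},E^*,E_+)$. To obtain an SDP pair, pass to

$$\big\{(\operatorname{diag}\{X,Y\},\operatorname{diag}\{\tilde Y,\tilde X\}):\ (X,Y),(\tilde X,\tilde Y)\in\mathcal F\big\}$$

and shift both copies by $\beta(u)$. The two direction spaces have complementary dimensions and are orthogonal by polarization. Since $(X-\tilde X)\bullet(Y-\tilde Y)=0$, the new inner product equals $X\bullet Y+\tilde X\bullet\tilde Y$. So the section is unchanged. ∎

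*Proof of Theorem 4.3:* **(a)⇒(b).** Let $\mathcal V_0$ be the set of directions of $\mathcal F$ on which $X\bullet Y=0$. It is a linear space, because this form is positive semidefinite on the direction space. Solution sets are closed and convex [17, Theorem 3.1]. For $u\in E^*$, the solution $(X_u,Y_u)$ of least norm is therefore well defined, and it is semialgebraic in $u$. For every feasible pair,

$$X\bullet Y=(X-X_u)\bullet(Y-Y_u)+X\bullet Y_u+X_u\bullet Y,$$

and all three terms are nonnegative. Hence $\mathcal F^*(\beta(u))$ is described by

$$X,Y\succeq O,\qquad(X-X_u,Y-Y_u)\in\mathcal V_0,\qquad X\bullet Y_u+X_u\bullet Y=0.$$

This is an LMI of the required kind. For $u\notin E^*$, use $-I\succeq O$.

**(b)⇒(a).** If all $Z_u$ are empty, use Theorem 4.2. Otherwise it suffices to build a system for which a fixed linear map sends $R_u$ onto $Z_u$ for all $u$. Then $R\neq\emptyset$, and Lemma 4.5 applies.

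Call a function $\varphi:\mathbb R^m\to\mathbb R$ *available* if some system has contact points over every $u$ and has two variables $a,b$ that equal $\varphi(u),\varphi(u)^2$ at all these points. The coordinates $u_i$ are available. By Lemma 4.6 (ii), we can multiply any variable by an available function. So we may impose, at contact points, equations and LMIs whose coefficients are polynomials in available functions. It remains to show that every semialgebraic $\varphi$ is available.

The graph of $\varphi$ is a finite union of sets

$$G_j=\{(u,t):P_j(u,t)=0,\ g_{jk}(u,t)>0\text{ for all }k\}.$$

We may assume that $P_j$ has degree $d_j\ge1$ in $t$ and that its leading coefficient is one of the $g_{jk}$. To see this, write $P_j=\sum_ic_i(u)t^i$ and split $G_j$ according to the degree $d$ of $P_j(u,\cdot)$. Where this polynomial is constant, the fiber of $G_j$ is open, and hence empty. For $d\ge1$, use the polynomial $(\sum_{i\le d}c_it^i)^2+\sum_{i>d}c_i^2$ and add the inequality $c_d^2>0$.

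Put $g_j=\prod_kg_{jk}$. Let the variable $L_j$ be a linear functional on the polynomials in $t$ of degree at most $\Delta$, where $\Delta$ is large enough for all expressions below. Impose

$$L_j(P_jt^i)=0\quad(0\le i\le\Delta-d_j),$$
$$L_j(s^2)\ge0,\quad L_j(g_{jk}s^2)\ge0\quad\text{for all }s\in\mathbb R[t]\text{ with }\deg s<d_j,$$
$$\sum_jL_j(g_j)=1,\qquad a=\sum_jL_j(g_jt),\qquad b=\sum_jL_j(g_jt^2).$$

These are equations and LMIs with coefficients polynomial in $u$. For each $u$ they can be satisfied: choose $j$ with $(u,\varphi(u))\in G_j$, let $L_j$ be a suitable positive multiple of evaluation at $\varphi(u)$, and set the other functionals to zero.

Now fix $u$ and any solution. If the leading coefficient of $P_j$ vanishes at $u$, then $g_j(u,\cdot)=0$ and the index $j$ contributes nothing to the last line. Otherwise $L_j$ induces a functional on $\mathbb R[t]/(P_j(u,\cdot))$ that is nonnegative on squares. Factor out the kernel of the form $L_j(ss')$, which is an ideal. Multiplication by $t$ is self-adjoint on the quotient. By the spectral theorem,

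$$L_j(s)=\sum_\theta\lambda_{j\theta}\,s(\theta),\qquad\lambda_{j\theta}\ge0,$$

where $\theta$ runs through the real roots of $P_j(u,\cdot)$.

Taking Lagrange interpolation polynomials for $s$ in the imposed inequalities shows that $g_{jk}(u,\theta)\ge0$ whenever $\lambda_{j\theta}>0$. The weights $\lambda_{j\theta}g_j(u,\theta)$ are therefore nonnegative, and they sum to one. A weight can be positive only if $(u,\theta)\in G_j$, which forces $\theta=\varphi(u)$. Hence $a=\varphi(u)$ and $b=\varphi(u)^2$. ∎

## 5 The Number of Components.

The constructions of Section 4 enlarge $\mathcal S$ as needed. We now fix $\mathcal S$. Let $\nu(\mathcal S)$ be the largest number of connected components of $E^*$ over all sections of all monotone SDLCPs in $\mathcal S$. If all blocks have order one, then $\nu(\mathcal S)=1$.

**Theorem 5.1.**

(i) *For every $\mathcal S$, $\nu(\mathcal S)\le81^N$.*

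(ii) *There are absolute constants $c>0$ and $N_0$ with the following property. If all blocks have order at least two and $N\ge N_0$, then some SDP pair in $\mathcal S$ has a section in which every shift is feasible and $E^*$ is a finite set of at least $2^{cN}$ points.*

(iii) *For each $s\ge1$, some SDP pair with blocks of order at most two and $N=O(s)$ has a line of feasible shifts containing exactly $2^s$ solvable ones.*

For a single block of large order $n$, this gives $\nu(\mathcal S(n))=2^{\Theta(n^2)}$. Direct sums of small examples would give only $2^{\Omega(n)}$. The quadratic exponent comes from linear sections of the orthogonal group $\mathrm O(r)$. Brandt et al. [3] determined the number of complex points of generic sections of $\mathrm{SO}(r)$; we need real points.

**Lemma 5.2.** *For $r\ge2$, some linear subspace of $\mathbb R^{r\times r}$ meets $\mathrm O(r)$ in a finite set of at least $\exp(r^2/8-O(r))$ points.*

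*Proof:* Let $\omega_k$ be the volume of the unit $k$-sphere, and let $d=r(r-1)/2$. The manifold $\mathrm O(r)$ has dimension $d$, lies on the sphere of radius $\sqrt r$, and has volume $2^{d/2}\prod_{k=0}^{r-1}\omega_k$.

By Poincaré's formula [6], a compact $d$-dimensional submanifold of a unit sphere with volume $v$ meets a uniformly random linear subspace of codimension $d$ in $2v/\omega_d$ points on average. For $\mathrm O(r)$ the average is therefore

$$a_r=\frac{2\cdot2^{d/2}\prod_{k=0}^{r-1}\omega_k}{r^{d/2}\,\omega_d}.$$

Stirling's formula gives $\log\omega_k=\frac k2\log\frac{2\pi e}k+O(1)$ for $k\ge1$. Using $\sum_{k<r}k=d$, we find

$$\log a_r=\frac d2\log\frac{r-1}r+\sum_{k=1}^{r-1}\frac k2\log\frac rk+O(r)=\frac{r^2}8+O(r),$$

because $\int_0^1\frac x2\log\frac1x\,dx=\frac18$. Since the average is finite, almost every intersection is finite. One of these has at least $a_r$ points. ∎

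*Proof of Theorem 5.1:*

**Part (i).** The sets $E^*$ and $\mathcal B^*\cap\beta(\mathbb R^m)$ have equally many components. The latter is a projection of

$$\{(P,R,B)\in\mathcal S\times\mathcal S\times\beta(\mathbb R^m):\ PR=O,\ (P^2,R^2)-B\in\mathcal F\}.$$

This variety is defined by equations of degree at most two in $4N$ variables. Such a variety has at most $2\cdot3^{4N-1}$ components [9].

**Part (ii).** An SDP pair with several blocks can be placed in any single block whose order is at least their total order. First pad it with blocks of order one in which $x=1$ and $y$ is free. Then require the off-diagonal blocks of $X$ to vanish, and leave those of $Y$ free. Deleting the off-diagonal blocks of $Y$ preserves semidefiniteness, definiteness and $X\bullet Y$, so the section does not change.

In a block of order $p$, place Example 1.2 with $r=\lfloor p/4\rfloor$, and restrict $U$ to the subspace from Lemma 5.2. There are absolute constants $p_0$ and $c_1>0$ such that, for $p\ge p_0$, this gives a finite set of at least $2^{c_1p^2}$ solvable shifts.

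Group the blocks of order less than $p_0$ in pairs. Each pair carries Example 1.2 with $r=1$, after padding, and so has two solvable shifts. At most one block is left over, and we fill it with padding.

In the direct sum with independent parameters, every shift is feasible and the solvable sets multiply. The number of solvable shifts is at least $2^{c_2N-c_3}$ for absolute constants $c_2,c_3>0$. This proves (ii).

**Part (iii).** Build a system with $m=1$ and $(a_0,b_0)=(x,w)$. For $k=0,\dots,s-1$, impose the LMIs of Lemma 4.6 (i) with $M=\begin{pmatrix}1&a_k\\a_k&b_k\end{pmatrix}$ twice, once for $(\lambda,p)=(b_k,p_k)$ and once for $(\lambda,p)=(p_k,q_k)$. Add the equations

$$a_{k+1}=2b_k-1,\qquad b_{k+1}=4q_k-4b_k+1,$$

and finally $a_s=0$.

At a contact point over $u$, induction gives $b_k=a_k^2$, $p_k=a_k^3$, $q_k=a_k^4$ and $a_k=T_{2^k}(u)$, where $T_j$ is the Chebyshev polynomial of degree $j$. So $u$ is one of the $2^s$ distinct roots of $T_{2^s}$. Conversely, for each root all these values lie in $[-1,1]$, so they give a contact point. The system has $O(s)$ variables and constraints, and the construction in Lemma 4.5 yields $N=O(s)$. ∎

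## Appendix – Proof of Proposition 1.1.

The set $\mathcal B_{++}=(\mathcal S_{++}\times\mathcal S_{++})-\mathcal F$ is nonempty and open, and clearly $\mathcal B^*\subset\mathcal B_+\subset\operatorname{cl}\mathcal B_{++}$. The convex set $(\mathcal S_{++}\times\mathcal S_{++})-\operatorname{conv}\mathcal F$ contains $\mathcal B_{++}$. It suffices to show that each of its points $B$ lies in $\mathcal B_{++}\cap\mathcal B^*$.

For such a $B$, some convex combination $(\bar X,\bar Y)$ of points of $\mathcal F+B$ is positive definite. Averaging the monotonicity inequalities for these points gives a constant $c$ with

$$X\bullet\bar Y+\bar X\bullet Y\le X\bullet Y+c\qquad\text{on }\mathcal F+B.\tag{9}$$

By Minty's theorem, $\mathcal F+B=\{(P+T(P),P-T(P)):P\in\mathcal S\}$ for a nonexpansive map $T$.

Fix $\mu\in\{0,1\}$. The map $\Phi(M)=(M^2+\mu I)^{1/2}$ is nonexpansive, since it applies a 1-Lipschitz function to the eigenvalues. For $\frac12\le\theta<1$, let $P$ be the fixed point of the contraction $P\mapsto\Phi(\theta T(P))$, and put $M=T(P)$. The pair $(X_\theta,Y_\theta)=(P+\theta M,P-\theta M)$ is positive semidefinite and satisfies $X_\theta Y_\theta=\mu I$. Applying (9) to $(P+M,P-M)$ yields

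$$X_\theta\bullet\bar Y+\bar X\bullet Y_\theta\le c+\mu\operatorname{Tr}I+(1-\theta)\big(\|M\|\,\|\bar X-\bar Y\|-\|M\|^2\big).$$

The right side is bounded above, so $X_\theta$, $Y_\theta$ and $M$ are bounded. Any accumulation point of $(X_\theta,Y_\theta)$ as $\theta\to1$ lies in $\mathcal F_+(B)$ and satisfies $XY=\mu I$. The choice $\mu=1$ gives $B\in\mathcal B_{++}$, and $\mu=0$ gives $B\in\mathcal B^*$. ∎
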